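\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,bbm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\dv}{\operatorname{div}}
\begin{document}
\title[Backward Stochastic Parabolic Equations with General Noise]{Null Controllability for Backward Stochastic Parabolic Equations with General Noise Operators: an Integral Criterion and Dynamic Boundary Conditions}
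\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a backward stochastic parabolic equation is null controllable however the martingale integrand enters its drift. The generator is a deterministic, time-independent, lower-order perturbation of a self-adjoint operator, and the observation is bounded on the form domain. The answer is an integral test on the deterministic equation. If the integral converges, null controllability holds in every time for every Lipschitz coupling that vanishes at zero and satisfies the stochastic parabolicity condition. The coupling may be nonlocal, nonlinear or of first order. If the integral diverges, an arbitrarily small time-dependent linear noise operator prevents null controllability in every time. This happens whenever the deterministic equation has a positive minimal time. The positive result extends to convection-diffusion equations with dynamic boundary conditions, surface diffusion and random coefficients, provided these coefficients are independent of the noise carrying the general coupling. In that case we also estimate the cost of the control.
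\end{abstract}
\maketitle

\section{Introduction and main results}
The null controllability of the heat equation goes back to \cite{FR,FI,LR}. Dynamic boundary conditions were treated in \cite{MMS}, and with convection in \cite{KM}. For backward stochastic parabolic equations, null controllability by one localized control was proved in \cite{BRT,Liu,TZ} in the linear case and in \cite{HLP} in the semilinear case. Baroun, Boulite, Elgrou and Maniar obtained it for dynamic boundary conditions \cite{BBEM1}, and then added convection terms and an explicit cost \cite{BBEM}. Systems with constant couplings were recently characterized in \cite{Fad}. Forward equations with a single drift control behave differently. They are null controllable under structural assumptions on the noise \cite{HP,Lu,LW1}, but a smooth multiplier can destroy this property \cite{HL}. With a second control acting on the whole diffusion term, deterministic results can be lifted to forward equations \cite{LW2}.

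By duality, the results on backward equations are observability inequalities for forward ones. Most of them come from Carleman estimates, where the noise acts pointwise and is absorbed by a large parameter. This absorption is not available for a nonlocal noise operator, which does not commute with the weight, or for a first-order one, which is not a lower-order term. The spectral argument of \cite{Fad} needs a noise that commutes with the Laplacian.

In this paper we start from \cite{BBEM} and ask two questions. Which properties of the noise are really needed? Which property of the unperturbed equation makes its controllability survive every noise? If the coefficients do not depend on the noise in question, the answer to the first is stochastic parabolicity alone. For deterministic time-independent coefficients, we answer the second by a necessary and sufficient condition.

Let $T>0$, let $G\subset\mathbb{R}^N$, $N\geq2$, be a bounded domain with $C^2$ boundary $\Gamma$, and let $G_0\Subset G$ be nonempty and open. Set $Q=(0,T)\times G$, $\Sigma=(0,T)\times\Gamma$, $Q_0=(0,T)\times G_0$ and
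$$\mathbb{L}^2=L^2(G)\times L^2(\Gamma),\qquad \mathbb{H}^1=\{(v,v_\Gamma)\in H^1(G)\times H^1(\Gamma):v|_\Gamma=v_\Gamma\}.$$

Let $W,\beta_1,\beta_2,\dots$ be independent real Brownian motions, the family $\beta=(\beta_k)$ being finite or countable. We write $\{\F_t\}$ for the augmented filtration of $(W,\beta)$ and $\{\cG_t\}$ for that of $W$. We allow $W$ to be absent. Then $\{\cG_t\}$ is trivial and all terms containing $W$, $Y$ or $\widetilde Y$ are deleted. For a Hilbert space $\mathcal X$, we denote by $L^2_\F(s,T;\mathcal X)$ the space of square integrable progressive processes and by $L^2_{\F_s}(\Omega;\mathcal X)$ that of square integrable $\F_s$-measurable variables. For $Z=(Z_k)\in\ell^2(\mathcal X)$ we write $Z\,d\beta=\sum_kZ_k\,d\beta_k$.

We first consider the backward system
\begin{equation}\label{sys}
{\small\begin{cases}
dy+\dv(A\nabla y)\,dt=(a_1y+a_2Y+B\cdot\nabla y+f_G(t,Z,\widetilde Z)+\mathbbm{1}_{G_0}u)\,dt\\
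\hspace{4cm}+Y\,dW+Z\,d\beta&\text{in }Q,\\
dy_\Gamma+\dv_\Gamma(A_\Gamma\nabla_\Gamma y_\Gamma)\,dt-\partial^A_\nu y\,dt=(b_1y_\Gamma+b_2\widetilde Y+B_\Gamma\cdot\nabla_\Gamma y_\Gamma)\,dt\\
\hspace{4cm}+f_\Gamma(t,Z,\widetilde Z)\,dt+\widetilde Y\,dW+\widetilde Z\,d\beta&\text{on }\Sigma,\\
y_\Gamma=y|_\Gamma&\text{on }\Sigma,\\
(y,y_\Gamma)|_{t=T}=(y_T,y_{\Gamma,T}),
\end{cases}}
\end{equation}
where $u$ is the control, $\partial_\nu^A$ is the conormal derivative, and $\nabla_\Gamma$, $\dv_\Gamma$ are the tangential operators. The coupling $f=(f_G,f_\Gamma)$ takes its values in $(\mathbb H^1)'$, and the system is understood in the weak sense of Section \ref{sec2}. For $\mathbf v=(v,v_\Gamma)\in\mathbb H^1$, put
\begin{equation}\label{form}
\fa_t[\mathbf v]=\int_GA\nabla v\cdot\nabla v\,dx+\int_\Gamma A_\Gamma\nabla_\Gamma v_\Gamma\cdot\nabla_\Gamma v_\Gamma\,d\sigma+|\mathbf v|^2_{\mathbb L^2}.
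\end{equation}
With $H=\mathbb L^2$ and $V=\mathbb H^1$, our assumptions are the following.
\begin{enumerate}
\item[(A1)] $A$ and $A_\Gamma$ are symmetric, uniformly elliptic and $\{\cG_t\}$-adapted, and $A_\Gamma$ acts on tangent vectors. Their paths are uniformly bounded in $C^1([0,T];W^{1,\infty})$.
\item[(A2)] $a_1,a_2,B,b_1,b_2,B_\Gamma$ are bounded and $\{\cG_t\}$-progressive.
\item[(A3)] $f:\Omega\times[0,T]\times\ell^2(H)\to V'$ is $\{\F_t\}$-progressive and $f(t,0)=0$. There are $\kappa\in[0,1)$ and $M\geq0$ such that, for all $Z,Z'\in\ell^2(H)$ and $v\in V$,
$$|\langle f(t,Z)-f(t,Z'),v\rangle|\leq|Z-Z'|\,\fq_t[v]^{1/2},\qquad \fq_t[v]:=2\kappa\,\fa_t[v]+M^2|v|^2.$$
\end{enumerate}
Conditions (A1) and (A2) are those of \cite{BBEM}, where $f=0$. Condition (A3) is the usual stochastic parabolicity condition, which ensures well-posedness.

\begin{thm}\label{thm1}
Assume \textup{(A1)--(A3)}. For every $(y_T,y_{\Gamma,T})\in L^2_{\F_T}(\Omega;\mathbb L^2)$ there is $u\in L^2_\F(0,T;L^2(G_0))$ such that the solution of \eqref{sys} satisfies $(y(0),y_\Gamma(0))=(0,0)$, and
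\begin{equation}\label{cost}
\E\int_{Q_0}u^2\,dxdt\leq e^{C(1+1/T+M)}\,\E|(y_T,y_{\Gamma,T})|^2_{\mathbb L^2}.
\end{equation}
The constant $C$ depends only on $G$, $G_0$, $\kappa$ and the bounds in \textup{(A1)} and \textup{(A2)}.
\end{thm}

\begin{rmk}
Condition \textup{(A3)} holds for every Lipschitz map from $\ell^2(\mathbb L^2)$ to $\mathbb L^2$ that vanishes at zero, including nonlocal exchanges between the bulk and the surface. It also holds for stochastic convection,
$$\langle f(t,Z,\widetilde Z),\mathbf v\rangle=-\sum_k\int_GZ_k\,\sigma_k\cdot\nabla v\,dx-\sum_k\int_\Gamma\widetilde Z_k\,\sigma_{\Gamma,k}\cdot\nabla_\Gamma v_\Gamma\,d\sigma,$$
if $\sum_k\sigma_k\otimes\sigma_k\leq2\kappa A$ and $\sum_k\sigma_{\Gamma,k}\otimes\sigma_{\Gamma,k}\leq2\kappa A_\Gamma$. These progressive fields need only be measurable in space. The fields $\sigma_k$ need not be tangent to $\Gamma$ or related to the $\sigma_{\Gamma,k}$.
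\end{rmk}

\begin{rmk}
If $A,A_\Gamma,a_1,b_1,B,B_\Gamma$ are deterministic, the noise of \cite{BBEM} can be taken as $\beta_1$, with $W$ absent. The exponent in \eqref{cost} is then linear in the size of the noise coefficients, whereas it is quadratic in \cite{BBEM}.
\end{rmk}

The dual statement concerns the forward system
\begin{equation}\label{adj}
{\small\begin{cases}
dz-\dv(A\nabla z)\,dt=(-a_1z+\dv(zB))\,dt-a_2z\,dW+g\,d\beta&\text{in }Q,\\
dz_\Gamma-\dv_\Gamma(A_\Gamma\nabla_\Gamma z_\Gamma)\,dt+\partial_\nu^Az\,dt=(-b_1z_\Gamma-z_\Gamma B\cdot\nu+\dv_\Gamma(z_\Gamma B_\Gamma))\,dt\\
\hspace{5.3cm}-b_2z_\Gamma\,dW+g_\Gamma\,d\beta&\text{on }\Sigma,\\
z_\Gamma=z|_\Gamma&\text{on }\Sigma.
\end{cases}}
\end{equation}

\begin{thm}\label{thm2}
Assume \textup{(A1)} and \textup{(A2)}, and let $\kappa\in[0,1)$ and $M\geq0$. Let $(z,z_\Gamma)$ be a weak solution of \eqref{adj}, where $(g,g_\Gamma)$ is any progressive process with $|(g,g_\Gamma)|^2_{\ell^2(\mathbb L^2)}\leq\fq_t[(z,z_\Gamma)]$ almost everywhere. Then, with $C$ as in Theorem \ref{thm1},
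$$\E|(z(T),z_\Gamma(T))|^2_{\mathbb L^2}\leq e^{C(1+1/T+M)}\,\E\int_{Q_0}z^2\,dxdt.$$
\end{thm}

Our main result identifies the property behind these two theorems. Let $V\subset H\subset V'$ be a Gelfand triple of real separable Hilbert spaces, and let $U$ be another such space. Let $\fa$ be a bounded, symmetric, coercive form on $V$ with $\fa[v]:=\fa(v,v)\geq|v|^2$, and let $\cA\in\cL(V,V')$ be its operator. Let $\cB\in\cL(H,V')$, which covers potentials and convection terms, and let $\cO\in\cL(V,U)$. These data are deterministic and time-independent, and $W$ is absent. Consider
\begin{equation}\label{abs}
dy=\big(\cA y+\cB^*y+f(t,Z)+\cO^*u\big)\,dt+Z\,d\beta,\qquad y(T)=y_T.
\end{equation}
We call \eqref{abs} \emph{null controllable in time $T$} if for each $y_T\in L^2_{\F_T}(\Omega;H)$ some $u\in L^2_\F(0,T;U)$ gives $y(0)=0$. Let $S(t)=e^{-t(\cA+\cB)}$ and, for $\mu\geq1$,
\begin{equation}\label{Phi}
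J_T(\xi)=\int_0^T|\cO S(t)\xi|^2dt,\qquad
\Phi_T(\mu)=\sup\Big\{\log^+\frac1{J_T(\xi)}:\ |\xi|=1,\ \fa[\xi]\leq\mu\Big\},
\end{equation}
with $\sup\emptyset=0$. Thus $\Phi_T(\mu)\in[0,\infty]$ measures how well a deterministic state of energy at most $\mu$ can hide from the observation.

\begin{thm}\label{thm3}
In this time-independent setting, the following are equivalent.
\begin{enumerate}
\item[(a)] For some $T>0$,
\begin{equation}\label{test}
\int_1^\infty\frac{\Phi_T(\mu)}{\mu^2}\,d\mu<\infty.
\end{equation}
\item[(b)] Condition \eqref{test} holds for every $T>0$.
\item[(c)] Equation \eqref{abs} is null controllable in every time, for every $f$ satisfying \textup{(A3)}.
\item[(d)] There is $\varepsilon>0$ with the following property. For each deterministic measurable $\cC:[0,\infty)\to\cL(H)$ with $\sup_t\|\cC(t)\|\leq\varepsilon$, equation \eqref{abs} with $f(t,Z)=-\cC(t)^*Z_1$ is null controllable in some time.
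\end{enumerate}
\end{thm}

Recall that the deterministic equation is null controllable in time $h$, with squared cost at most $K(h)$, if and only if
\begin{equation}\label{detobs}
|S(h)\xi|^2\leq K(h)\,J_h(\xi),\qquad\xi\in H.
\end{equation}

\begin{cor}\label{cor1}
In the setting of Theorem \ref{thm3}, the following hold.
\begin{enumerate}
\item[(i)] If \eqref{detobs} holds on $(0,1]$ with a nonincreasing $K\geq e$ such that
$$\int_0^1\log\log K(h)\,dh<\infty,$$
then \textup{(c)} holds. The bound $K(h)\leq\exp\exp(C/h)$ does not imply \textup{(c)}.
\item[(ii)] If the deterministic equation fails to be null controllable in one time $h>0$, then there are arbitrarily small $\cC$ as in \textup{(d)} for which \eqref{abs} is null controllable in no time.
\end{enumerate}
\end{cor}

By (i), every deterministic result in this setting with a cost $e^{C/h^p}$ has a stochastic counterpart for all $f$ satisfying (A3). The Stokes system \cite{CL} is an example. Part (ii) applies to the Grushin operator $\partial_{x_1}^2+x_1^2\partial_{x_2}^2$ on $(-1,1)\times(0,1)$, with Dirichlet conditions and control on $(a,b)\times(0,1)$, $0<a<b\leq1$. That equation is null controllable in large times but not in small ones \cite{BCG}. So an arbitrarily small noise can make its minimal time infinite.

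For pointwise control the test becomes an arithmetic condition of Brjuno type.

\begin{cor}\label{cor2}
Let $H=L^2(0,1)$, $V=H^1_0(0,1)$, $\cA=-\partial_x^2$, $\cB=0$ and $\cO v=v(x_0)$. Let $x_0\in(0,1)$ be irrational, and let $q_k$ be the denominators of its convergents. Then \textup{(c)} holds if and only if $\sum_kq_k^{-2}\log q_{k+1}<\infty$.
\end{cor}

By Dolecki's theorem \cite{Dol}, the deterministic equation is null controllable in every time if and only if the terms of this series tend to zero.

\begin{rmk}
Two restrictions should be kept in mind. First, the coefficients in Theorems \ref{thm1} and \ref{thm2} may depend on $W$ but not on $\beta$. Remark \ref{rmkind} shows that our abstract estimate fails without this assumption. Second, the noise constructed for Theorem \ref{thm3} is a time-dependent compact operator. We do not claim that it can be chosen as a pointwise multiplier.
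\end{rmk}

The positive results rest on an estimate whose weight depends on time only, so that the spatial structure of the noise plays no role. Its proof uses conditioning on part of the noise, a classical device in filtering \cite{RL}. The weight is a continuous form of the Lebeau--Robbiano iteration \cite{LR}; see \cite{Mil} for a direct version and \cite{DM} for logarithmic refinements. Fixed points in time-weighted spaces were used in \cite{HLP,LTT}, and Lemma \ref{lmBU} is a lower bound in the spirit of \cite{AN}. Theorems \ref{thm1} and \ref{thm2} take the observability inequality of \cite{BBEM} as an input. For the negative result, we build a noise that passes the solution along a chain of poorly observed states with decreasing energy bounds.

Section \ref{sec2} treats well-posedness and duality. Section \ref{sec3} contains the weighted estimate and the proof of Theorem \ref{thm2}. Theorem \ref{thm1} is proved in Section \ref{sec4}, and Theorem \ref{thm3} and its corollaries in Section \ref{sec5}.

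\section{Well-posedness of equations}\label{sec2}
We work in a framework containing both \eqref{sys} and \eqref{abs}. Let $V,H,U,\cO$ be as above. The norms of $H$, $U$ and $\ell^2(H)$ are all written $|\cdot|$. Let $\fa_t$ be a $\{\cG_t\}$-adapted symmetric form on $V$ such that $\fa_t[\cdot]^{1/2}$ is uniformly equivalent to the norm of $V$, and whose operator $\cA(t)\in\cL(V,V')$ has $C^1$ paths. Let $\cB(t)\in\cL(H,V')$ and $\cD(t)\in\cL(H)$ be strongly $\{\cG_t\}$-progressive. We assume that, for a constant $C_0$,
\begin{equation}\label{hyp}
\begin{gathered}
|v|^2\leq\fa_t[v],\qquad|\partial_t\fa_t[v]|\leq C_0\,\fa_t[v],\\
|\langle\cB v,v'\rangle|\leq C_0|v|\,\fa_t[v']^{1/2},\qquad|\cD v|\leq C_0|v|.
\end{gathered}
\end{equation}
On an interval $[s,T]$ we consider
\begin{align}
dz&=-(\cA+\cB)z\,dt-\cD z\,dW+g\,d\beta,&z(s)&=\xi,\label{fw}\\
dy&=\big(\cA y+\cB^*y+\cD^*Y+F+\cO^*u\big)\,dt+Y\,dW+Z\,d\beta,&y(T)&=y_T.\label{bw}
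\end{align}

\begin{df}
A weak solution of \eqref{fw} is a process $z\in L^2_\F(s,T;V)\cap L^2(\Omega;C([s,T];H))$ satisfying the integrated equation in $V'$. It is called \emph{free} if $g=0$. A weak solution $(y,Y,Z)$ of \eqref{bw} is defined in the same way, with $Y\in L^2_\F(s,T;H)$ and $Z\in L^2_\F(s,T;\ell^2(H))$.
\end{df}

Systems \eqref{adj} and \eqref{sys} are by definition \eqref{fw} and \eqref{bw} with $F=f(t,Z)$, where the unknowns are now bulk-surface pairs. Here $H=\mathbb L^2$, $V=\mathbb H^1$, $U=L^2(G_0)$, the form is \eqref{form}, and
$$\cB^*\mathbf v=\big((a_1-1)v+B\cdot\nabla v,\ (b_1-1)v_\Gamma+B_\Gamma\cdot\nabla_\Gamma v_\Gamma\big),$$
$$\cD\mathbf v=(a_2v,b_2v_\Gamma),\qquad\cO\mathbf v=v|_{G_0}.$$

Given $\kappa\in[0,1)$ and $M\geq0$, we fix
\begin{equation}\label{consts}
\theta=\frac{1+\kappa}2<1,\qquad\delta=1-\frac\kappa\theta>0,\qquad L=C_0^2(1+\delta^{-1})+\frac{M^2}\theta.
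\end{equation}
Young's inequality and \eqref{hyp} give
\begin{equation}\label{coer}
2\fa_t[v]+2\langle\cB v,v\rangle-|\cD v|^2+L|v|^2\geq\theta^{-1}\fq_t[v]+\delta\,\fa_t[v],\qquad v\in V.
\end{equation}

\begin{thm}\label{thmWP}
Let $\xi\in L^2_{\F_s}(\Omega;H)$ and $y_T\in L^2_{\F_T}(\Omega;H)$. Let $g,F,u$ be square integrable progressive processes with values in $\ell^2(H),V',U$. Then \eqref{fw} and \eqref{bw} have unique weak solutions, and
\begin{equation}\label{dual}
\E\langle y_T,z(T)\rangle-\E\langle y(s),\xi\rangle=\E\int_s^T\big[\langle F,z\rangle+\langle u,\cO z\rangle+\langle Z,g\rangle\big]dt.
\end{equation}
Existence and uniqueness also hold for \eqref{bw} with $F=f(t,Z)$ under \textup{(A3)}, and for \eqref{fw} with $g\,d\beta=\cC(t)z\,d\beta_1$, where $\cC:[s,T]\to\cL(H)$ is bounded and measurable.
\end{thm}

\begin{proof}
The forward equations are covered by the variational theory \cite[Theorem 4.2.4]{LiR}. The linear backward equation is solved by the standard Galerkin argument with martingale representation, see \cite{Zhou}; the number of Brownian motions plays no role in it. Identity \eqref{dual} is the polarized form of It\^o's formula \cite[Theorem 4.2.5]{LiR}.

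For the nonlinear equation, map $Z'$ to the component $Z$ of the solution with $F=f(t,Z')$. Let bars denote differences for two inputs. By (A3), $2|\langle\bar F,\bar y\rangle|\leq\theta|\bar Z'|^2+\theta^{-1}\fq_t[\bar y]$. Also $2|\langle\bar Y,\cD\bar y\rangle|\leq|\bar Y|^2+|\cD\bar y|^2$. It\^o's formula for $e^{Lt}|\bar y|^2$ and \eqref{coer} then yield
$$\E\int_s^Te^{Lt}|\bar Z|^2dt\leq\theta\,\E\int_s^Te^{Lt}|\bar Z'|^2dt.$$
So the map is a contraction.
\end{proof}

\begin{lm}\label{lmdual}
If \eqref{abs} with $f(t,Z)=-\cC(t)^*Z_1$ is null controllable in time $T$, then there is $K$ such that the solutions of
\begin{equation}\label{lin}
dz=-(\cA+\cB)z\,dt+\cC(t)z\,d\beta_1,\qquad z(0)=\xi\in H,
\end{equation}
satisfy $\E|z(T)|^2\leq K\,\E\int_0^T|\cO z|^2dt$.
\end{lm}

\begin{proof}
Let $u$ be a null control for $y_T$. By \eqref{dual}, $\E\langle y_T,z(T)\rangle=\E\int_0^T\langle u,\cO z\rangle dt$ for all $\xi$. Hence $\{z(T):\E\int_0^T|\cO z|^2dt\leq1\}$ is weakly bounded in $L^2_{\F_T}(\Omega;H)$, and therefore bounded.
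\end{proof}

\section{Weighted estimate for forward stochastic parabolic equations and proof of Theorem \ref{thm2}}\label{sec3}
We first prove an estimate for \eqref{fw} with an arbitrary $g$, in the framework of Section \ref{sec2}. We then check its hypothesis for dynamic boundary conditions.

\subsection{Weighted estimate}
Switching off $g$ can only decrease the observation.

\begin{lm}\label{lmcond}
Let $z$ solve \eqref{fw} on $[s,T]$, and let $z^s$ be the free solution with $z^s(s)=z(s)$. Then
$$\E\int_s^T|\cO z^s|^2dt\leq\E\int_s^T|\cO z|^2dt.$$
\end{lm}

\begin{proof}
Let $P$ be the conditional expectation given $\F_s\vee\cG_T$. It is a contraction on $L^2(\Omega;L^2(s,T;V))$ and on $L^2(\Omega;C([s,T];H))$. The increments of $W$ after time $t\geq s$ are independent of $\F_t$, so $P$ maps $\F_t$-measurable variables to $\F_s\vee\cG_t$-measurable ones. For $\chi\in L^2_\F(s,T;H)$ we have
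$$P\int_s^t\chi\,dW=\int_s^tP\chi\,dW,\qquad P\int_s^t\chi\,d\beta_k=0.$$
For elementary $\chi$, this holds because $W$ is $\cG_T$-measurable and $\beta_k(t_2)-\beta_k(t_1)$ is independent of $\F_{t_1}\vee\cG_T$. The general case follows by density.

The operators $\cA,\cB,\cD$ are $\cG_T$-measurable, so they commute with $P$. Applying $P$ to \eqref{fw} shows that $Pz$ is a free solution with initial value $z(s)$. Thus $Pz=z^s$, and Jensen's inequality gives the result.
\end{proof}

Fix $T_1\in[0,T)$ and put $\ell=T-T_1$. Our hypothesis involves free solutions only.
\begin{enumerate}
\item[(H)] There is a nondecreasing $\phi:[1,\infty)\to[0,\infty)$ with $\int_1^\infty\phi(\mu)\mu^{-2}d\mu<\infty$ such that the following holds. For all $s\in[T_1,T_1+\ell/2]$, $\mu\geq1$ and $\xi\in L^2_{\F_s}(\Omega;V)$, the free solution with $z(s)=\xi$ satisfies
$$\E|\xi|^2\leq\mu^{-1}\E\,\fa_s[\xi]+e^{\phi(\mu)}\,\E\int_s^T|\cO z|^2dt.$$
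\end{enumerate}

\begin{thm}\label{thmW}
Assume \textup{(H)}, and choose $\mu_0\geq1$ so large that
\begin{equation}\label{mu0}
\delta\mu_0\geq2L,\qquad\int_{\mu_0}^\infty\frac{\phi(\mu)+1}{\mu^2}\,d\mu\leq\frac{\delta\ell}{16}.
\end{equation}
Put $K=4e^{\phi(\mu_0)}$. There is a continuous deterministic weight $w:(T_1,T]\to(0,1]$ such that every weak solution of \eqref{fw} on $[T_1,T]$ satisfies
\begin{equation}\label{west}
e^{-L\ell}\,\E|z(T)|^2+\frac1\theta\,\E\int_{T_1}^Tw\,\fq_t[z]\,dt\leq\E\int_{T_1}^Tw|g|^2dt+K\,\E\int_{T_1}^T|\cO z|^2dt.
\end{equation}
\end{thm}

\begin{proof}
For $j\geq0$ set
$$\mu_j=2^j\mu_0,\qquad\tau_j=\frac2{\delta\mu_j}\big(\phi(\mu_{j+1})-\phi(\mu_j)+1\big),\qquad t_j=T_1+\sum_{i\geq j}\tau_i.$$
Since $\phi$ is nondecreasing, $\tau_j\leq\frac8\delta\int_{\mu_{j+1}}^{\mu_{j+2}}(\phi+1)\mu^{-2}d\mu$. Hence $t_0\leq T_1+\ell/2$ and $t_j\downarrow T_1$. Define the continuous function $w$ by $w(t_0)=1$ and
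$$w'+Lw=0\ \text{ on }(t_0,T),\qquad w'+Lw=\delta\mu_jw\ \text{ on }I_j=(t_{j+1},t_j).$$
On $I_j$ we have $w'\geq\frac12\delta\mu_jw$. Therefore
\begin{equation}\label{wb}
w(t_j)\leq e^{\phi(\mu_0)-\phi(\mu_j)-j},\qquad\int_{I_j}\delta\mu_jw\,dt\leq2w(t_j).
\end{equation}
With $w(T_1)=0$, the weight is absolutely continuous on $[T_1,T]$. Moreover $w\leq1$ and $w(T)\geq e^{-L\ell}$.

It\^o's formula and \eqref{coer} give
\begin{equation}\label{en}
\begin{aligned}
&w(T)\E|z(T)|^2+\E\int_{T_1}^Tw\big(\theta^{-1}\fq_t[z]+\delta\,\fa_t[z]\big)dt\\
&\qquad\leq\E\int_{T_1}^Tw|g|^2dt+\sum_{j\geq0}\int_{I_j}\delta\mu_jw\,\E|z|^2dt.
\end{aligned}
\end{equation}
For almost every $s\in I_j$ we may apply (H) with $\xi=z(s)$ and $\mu=\mu_j$. By Lemma \ref{lmcond},
$$\mu_j\E|z(s)|^2\leq\E\,\fa_s[z(s)]+\mu_je^{\phi(\mu_j)}\,\E\int_{T_1}^T|\cO z|^2dt.$$
Insert this in \eqref{en}. The terms containing $\fa_s$ are absorbed by the left-hand side. By \eqref{wb}, the coefficient of the observation is at most $2\sum_jw(t_j)e^{\phi(\mu_j)}\leq4e^{\phi(\mu_0)}$.
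\end{proof}

\begin{rmk}\label{rmkind}
The theorem fails if $\cB$ may depend on $\beta$. Take $H=V=\mathbb R\times\mathbb R^2$, $\cA=I$, $\cD=0$ and
$$\cO(z_1,z')=z_1,\qquad\cB(t)(z_1,z')=(b(t)\cdot z',0),\qquad b=(\cos\beta_1,\sin\beta_1).$$
A free solution satisfies $e^{t-s}z_1(t)=\xi_1-\xi'\cdot\int_s^tb$, which vanishes identically only if $\xi=0$. Given $\F_s$, the mean observation on $[s,s+\ell/2]$ is thus a fixed positive definite form in $\xi$, up to a rotation of $\xi'$. So \textup{(H)} holds with a constant $\phi$. Yet $z=(0,e^{-t/2}b(t)^\perp)$ solves \eqref{fw} with $|g|=|z|$ and $\cO z=0$. This contradicts \eqref{west} for $\kappa=0$ and $M=1$.
\end{rmk}

\subsection{Proof of Theorem \ref{thm2}}
To deduce (H) from the observability of final states, we need a lower bound for free solutions. It holds in the general framework of Section \ref{sec2}.

\begin{lm}\label{lmBU}
Let $\gamma=\max(2,2C_0,6C_0^2)$. For $\mu\geq1$, $0\leq h\leq T-s$ and $\xi\in L^2_{\F_s}(\Omega;V)$, the free solution with $z(s)=\xi$ satisfies
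$$\E|\xi|^2\leq\mu^{-1}\E\,\fa_s[\xi]+\exp\big(2\gamma e^{\gamma h}\mu h\big)\,\E|z(s+h)|^2.$$
\end{lm}

\begin{proof}
Let $m(t)=\gamma\mu e^{\gamma(t-s)}$, $R=(m+\cA)^{-1}$ and $X=2mR-I$. The process $R$ is adapted and has $C^1$ paths in $\cL(V',V)$. The operator $X$ is symmetric and bounded on $V$, $H$ and $V'$. Put $r=Rz$ and $v=Xz=2mr-z$, so that $dv=X'z\,dt+X\,dz$. By It\^o's formula, $\frac d{dt}\E\langle Xz,z\rangle=\E\Lambda$, where
$$\Lambda=\langle X'z,z\rangle-2\fa_t(z,v)-2\langle\cB z,v\rangle+\langle X\cD z,\cD z\rangle.$$

From $\langle z,r\rangle=m|r|^2+\fa_t[r]$ we get $|z|^2-|v|^2=4m\,\fa_t[r]$. This identity holds for every $z\in H$, so $\|X\|_{\cL(H)}\leq1$. Since $X'=2m'R-2mR(m'+\cA')R$, it also gives
$$\langle X'z,z\rangle=2m'\fa_t[r]-2m(\partial_t\fa_t)[r]\geq\gamma m\,\fa_t[r]=\frac\gamma4\big(|z|^2-|v|^2\big).$$
Testing $(m+\cA)v=(m-\cA)z$ with $v$ gives
$$-2\fa_t(z,v)=-2m\langle z,v\rangle+2\fa_t[v]+2m|v|^2.$$
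By \eqref{hyp}, the sum of the last two terms of $\Lambda$ is at least $-2\fa_t[v]-\frac32C_0^2|z|^2$. Altogether,
$$\Lambda+2m\langle Xz,z\rangle\geq\Big(\frac\gamma4-\frac32C_0^2\Big)|z|^2+\Big(2m-\frac\gamma4\Big)|v|^2\geq0.$$

Hence $\exp(2\int_s^tm)\,\E\langle Xz,z\rangle$ is nondecreasing. At $t=s+h$ we use $\langle Xz,z\rangle\leq|z|^2$. At $t=s$, the spectral theorem and the inequality $\frac{m-\lambda}{m+\lambda}\geq1-\frac{2\lambda}m$ give $\langle X\xi,\xi\rangle\geq|\xi|^2-\mu^{-1}\fa_s[\xi]$.
\end{proof}

The next lemma is the result that we take from \cite{BBEM}.

\begin{lm}\label{lmsrc}
Assume \textup{(A1)} and \textup{(A2)}. If $0<h\leq\min(1,T-s)$, every free solution of \eqref{adj} on $[s,s+h]$ satisfies
$$\E|(z,z_\Gamma)(s+h)|^2_{\mathbb L^2}\leq e^{C/h}\,\E\int_s^{s+h}\!\!\int_{G_0}z^2\,dxdt,$$
where $C$ depends only on $G$, $G_0$ and the bounds in \textup{(A1)} and \textup{(A2)}.
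\end{lm}

\begin{proof}
For $s=0$ this is \cite[Theorem 1.2]{BBEM} with horizon $h\leq1$. The proof given there applies a deterministic Carleman estimate path by path, and uses $A$ and $A_\Gamma$ only through the bounds in (A1). For $s>0$, condition on $\F_s$. The initial state becomes deterministic, and the coefficients become adapted to $W(s+\cdot)-W(s)$, with the same bounds. Apply the case $s=0$ and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Take $\ell=\min\big(T,(1+M)^{-1}\big)$ and $T_1=T-\ell$. Combine Lemmas \ref{lmBU} and \ref{lmsrc} with $h=\min(\mu^{-1/2},\ell/2)$. This gives (H) with
$$\phi(\mu)=C(\sqrt\mu+\ell^{-1}).$$
Since $L\leq C(1+M)^2\leq C\ell^{-2}$, conditions \eqref{mu0} hold for $\mu_0=C_1\ell^{-2}$ with a large $C_1$ independent of $T$ and $M$. Consequently,
\begin{equation}\label{Kb}
Ke^{L\ell}\leq e^{C/\ell}\leq e^{C(1+1/T+M)}.
\end{equation}
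By assumption, the noise term on the right-hand side of \eqref{west} is bounded by the second term on the left. The theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{sec4}
Since $f$ is nonlinear, we use the full estimate \eqref{west}. The factor $\theta<1$ provides a contraction.

\begin{prop}\label{propC}
In the framework of Section \ref{sec2}, assume \textup{(H)} and \textup{(A3)}. For every $y_T\in L^2_{\F_T}(\Omega;H)$ there is a control $u$ such that the solution of \eqref{bw} on $[0,T]$ with $F=f(t,Z)$ satisfies $y(0)=0$, and
$$\E\int_0^T|u|^2dt\leq Ke^{L\ell}\,\E|y_T|^2.$$
\end{prop}

\begin{proof}
All time integrals in this proof are over $(T_1,T)$. Let $\mathcal Z$ be the Hilbert space of progressive $\ell^2(H)$-valued processes with $\|Z\|_w^2=\E\int w^{-1}|Z|^2dt<\infty$. As $w\leq1$, its elements are square integrable. For $\xi\in L^2_{\F_{T_1}}(\Omega;H)$ and $g\in L^2_\F(T_1,T;\ell^2(H))$, let $z$ solve \eqref{fw} on $[T_1,T]$, and set
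$$\mathcal T(\xi,g)=(K^{1/2}\cO z,\ w^{1/2}g)\in L^2_\F\big(T_1,T;U\times\ell^2(H)\big).$$
Given $Z'\in\mathcal Z$, consider the linear functional
$$\Psi_{Z'}(\xi,g)=\E\langle y_T,z(T)\rangle-\E\int\langle f(t,Z'),z\rangle\,dt.$$
By (A3), the Cauchy--Schwarz inequality and \eqref{west},
\begin{align}
|\Psi_{Z'}(\xi,g)|^2&\leq\big(e^{L\ell}\E|y_T|^2+\theta\|Z'\|_w^2\big)\,\|\mathcal T(\xi,g)\|^2,\label{p1}\\
|(\Psi_{Z'}-\Psi_{Z''})(\xi,g)|^2&\leq\theta\|Z'-Z''\|_w^2\,\|\mathcal T(\xi,g)\|^2.\label{p2}
\end{align}
So $\Psi_{Z'}$ defines a bounded functional on the range of $\mathcal T$. Write its unique Riesz representative in the closure of that range as $(K^{-1/2}u,\,w^{-1/2}\widehat Z)$. Then, for all $(\xi,g)$,
\begin{gather}
\Psi_{Z'}(\xi,g)=\E\int\big[\langle u,\cO z\rangle+\langle\widehat Z,g\rangle\big]dt,\label{p3}\\
K^{-1}\E\int|u|^2dt+\|\widehat Z\|_w^2\leq e^{L\ell}\E|y_T|^2+\theta\|Z'\|_w^2.\label{p4}
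\end{gather}
The representative depends linearly and isometrically on the functional. By \eqref{p2}, the map $Z'\mapsto\widehat Z$ is therefore a contraction of $\mathcal Z$. Let $Z'=\widehat Z$ be its fixed point and $u$ the associated control. Inequality \eqref{p4} gives the bound on $u$.

Let $(y,Y,Z)$ solve the linear equation \eqref{bw} on $[T_1,T]$ with this $u$ and $F=f(t,\widehat Z)$. Comparing \eqref{dual} with \eqref{p3}, we find
$$\E\langle y(T_1),\xi\rangle+\E\int\langle Z-\widehat Z,g\rangle\,dt=0\qquad\text{for all }(\xi,g).$$
Hence $y(T_1)=0$ and $Z=\widehat Z$, so $(y,Y,Z)$ solves the nonlinear equation. Since $f(t,0)=0$, we may extend $u,y,Y,Z$ by zero to $[0,T_1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Hypothesis (H) was checked in the proof of Theorem \ref{thm2}. Apply Proposition \ref{propC} and \eqref{Kb}.
\end{proof}

\section{Proof of Theorem \ref{thm3} and of its corollaries}\label{sec5}
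We return to the time-independent setting. The form of $\cA+\cB$ is bounded and satisfies a G\aa rding inequality. Hence $S$ is an analytic semigroup and, after complexification, $t\mapsto S(t)\in\cL(H,V)$ is holomorphic in a sector around $(0,\infty)$. In particular each $S(t)$ is injective. Below, $C_T\geq1$ depends only on $T$ and on $\fa,\cB,\cO$.

We use three consequences of the energy identity and Gronwall's lemma. First,
\begin{equation}\label{cont}
|S(r)\xi-S(r')\xi|^2\leq C_T|r-r'|\,\fa[\xi],\qquad r,r'\in[0,T],\ \xi\in V.
\end{equation}
Indeed, $v(t)=S(t)\xi-\xi$ satisfies $\frac d{dt}|v|^2\leq C(\fa[\xi]+|v|^2)$, and $S$ is locally bounded. Next, let $z$ and $\tilde z$ solve \eqref{lin} with the same initial state and with operators $\cC$ and $\tilde\cC$ of norm at most one. Then
\begin{gather}
\E|z(t')|^2\leq C_T\,\E|z(t)|^2,\qquad0\leq t\leq t'\leq T,\label{grow}\\
\sup_{t\leq T}\E|\tilde z(t)-z(t)|^2+\E\int_0^T|\cO(\tilde z-z)|^2dt\leq C_T\,\E\int_0^T|(\tilde\cC-\cC)z|^2dt.\label{stab}
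\end{gather}

\subsection{A chain of poorly observed states}

\begin{prop}\label{propN}
Suppose that \eqref{test} fails for some $T$, and let $\varepsilon,\rho\in(0,1]$. There are $\xi\in H$ and a step function $\cC$ on $[0,T]$, whose values have rank at most one and norm at most $\varepsilon$, such that the solution of \eqref{lin} satisfies
\begin{equation}\label{bad}
\E\int_0^T|\cO z|^2dt<\rho\,\E|z(T)|^2.
\end{equation}
\end{prop}

\begin{proof}
Lemma \ref{lmBU}, applied with $2\mu$, shows that
\begin{equation}\label{low}
|S(r)\xi|^2\geq\tfrac12e^{-C_T\mu r}\qquad\text{if }|\xi|=1,\ \fa[\xi]\leq\mu,\ 0\leq r\leq T.
\end{equation}
We fix one constant $C_T$ for \eqref{cont} and \eqref{low}. If $\Phi_T(\mu)=\infty$ for some $\mu$, then \eqref{low} shows that $\cC=0$ works. So assume that $\Phi_T$ is finite.

\emph{Step 1. Choice of the states.} Put $\phi_j=\Phi_T(2^j)$ and $d_j=\phi_j-\phi_{j-1}\geq0$. Then
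$$\infty=\int_1^\infty\frac{\Phi_T(\mu)}{\mu^2}\,d\mu\leq\sum_{j\geq1}2^{-j}\phi_j=\phi_0+2\sum_{j\geq1}2^{-j}d_j.$$
Let $\mathcal N=\{j\geq1:d_j\geq2^{j/2}\}$ and $\tau_j=2^{-j}d_j/(16C_T)$. The indices outside $\mathcal N$ contribute a finite amount, so $\sum_{j\in\mathcal N}\tau_j=\infty$. Choose $p$ so large that $2\sum_{j\geq p}\exp(-2^{j/2-1})<\rho$ and that, for all $j\in\mathcal N$ with $j\geq p$,
\begin{equation}\label{large}
e^{-d_j/8}\leq\tau_j,\qquad C_T2^je^{-d_j/8}\leq\tfrac18e^{-d_j/16},\qquad e^{-d_j/16}\leq\varepsilon^2/8.
\end{equation}

Take the elements of $\mathcal N\cap[p,\infty)$ in increasing order until the sum of their $\tau_j$ first reaches $T$. List them in decreasing order as $j_0>\dots>j_n$, and write $D_i=d_{j_i}$. Set $r_i=\tau_{j_i}$ for $i\geq1$ and $r_0=T-\sum_{i\geq1}r_i\in(0,\tau_{j_0}]$. Let $s_i=\sum_{l<i}r_l$, so that $s_0=0$ and $s_{n+1}=T$.

By \eqref{Phi} there are unit vectors $\xi_i$ with
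$$\fa[\xi_i]\leq2^{j_i},\qquad J_T(\xi_i)\leq2e^{-\phi_{j_i}}.$$
By \eqref{low}, $|S(r_i)\xi_i|^2\geq\frac12e^{-D_i/16}$. Let $\eta_i=S(r_i)\xi_i/|S(r_i)\xi_i|$. If $r\in[0,T]$ and $|r-r_i|\leq e^{-D_i/8}$, then \eqref{cont} and \eqref{large} give $|S(r)\xi_i-S(r_i)\xi_i|\leq\frac12|S(r_i)\xi_i|$. For such $r$,
\begin{equation}\label{pick}
\langle S(r)\xi_i,\eta_i\rangle^2\geq\tfrac18e^{-D_i/16}.
\end{equation}

\emph{Step 2. The noise.} For $1\leq i\leq n$ let $I_i=[s_i,\,s_i+e^{-(D_{i-1}+D_i)/8})$. By \eqref{large}, $I_i\subset[s_i,s_{i+1})$. Define
$$\cC(t)v=\varepsilon\langle v,\eta_{i-1}\rangle\,\xi_i\quad\text{for }t\in I_i,\qquad\cC(t)=0\quad\text{otherwise}.$$
Let $z$ solve \eqref{lin} with $z(0)=\xi_0$, and put $\alpha(t)=\varepsilon\langle z(t),\eta_{i-1}\rangle$ on $I_i$. Then
$$z(t)=S(t)\xi_0+\sum_{i=1}^n\int_{I_i\cap[0,t]}\alpha(s)\,S(t-s)\xi_i\,d\beta_1(s).$$
Set $m_0=1$ and $m_i=\E\int_{I_i}\alpha^2ds$. By It\^o's isometry and Fubini's theorem,
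\begin{equation}\label{up}
\E\int_0^T|\cO z|^2dt\leq\sum_{i=0}^nm_iJ_T(\xi_i)\leq2\sum_{i=0}^nm_ie^{-\phi_{j_i}}.
\end{equation}

\emph{Step 3. The final state.} It\^o's isometry also writes $\E\langle z(t),\eta_i\rangle^2$ as a sum of nonnegative terms, one for each $\xi_l$. We keep the term $l=i$. Let $t\in I_{i+1}$ if $i<n$, and $t=T$ if $i=n$. Then $|t-s-r_i|\leq e^{-D_i/8}$ for $s\in I_i$, or for $s=0$ when $i=0$. So \eqref{pick} gives
$$\E\langle z(t),\eta_i\rangle^2\geq\tfrac18e^{-D_i/16}m_i.$$
Integrating over $I_{i+1}$ when $i<n$, and using \eqref{large}, we obtain
$$m_{i+1}\geq e^{-D_i/4-D_{i+1}/8}\,m_i,\qquad\E|z(T)|^2\geq e^{-D_n/4}\,m_n.$$
Since $\sum_{l\geq i}D_l\leq\phi_{j_i}$, it follows that $\E|z(T)|^2\geq m_ie^{-\phi_{j_i}/2}$ for every $i$. In particular $\E|z(T)|^2>0$. By \eqref{up} and $\phi_{j_i}\geq2^{j_i/2}$,
$$\E\int_0^T|\cO z|^2dt\leq2\sum_{i=0}^ne^{-\phi_{j_i}/2}\;\E|z(T)|^2<\rho\,\E|z(T)|^2.\qedhere$$
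\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
\begin{proof}
(a)$\Rightarrow$(b). Let $0<T'<T''$ and $|\xi|=1$. The function $\Theta(t)=\int_{T'/2}^t\cO S(r)\xi\,dr$ is holomorphic on a fixed open rectangle containing $[T'/2,T'']$, and is bounded there uniformly in $\xi$. On $[T'/2,T']$ we have $|\Theta|^2\leq T'J_{T'}(\xi)$. The two-constants theorem and Cauchy's estimate give $|\Theta'|^2\leq CJ_{T'}(\xi)^\vartheta$ on $[T',T'']$, with $C$ and $\vartheta\in(0,1)$ independent of $\xi$. As $J_{T'}$ is bounded on the unit sphere, $J_{T''}(\xi)\leq CJ_{T'}(\xi)^\vartheta$. Therefore
$$\Phi_{T''}\leq\Phi_{T'}\leq C+\vartheta^{-1}\Phi_{T''},$$
and \eqref{test} does not depend on $T$.

(b)$\Rightarrow$(c). The function $\Phi_{T/2}$ is nondecreasing, hence finite by \eqref{test}. Distinguishing the cases $\fa[\xi]>\mu|\xi|^2$ and $\fa[\xi]\leq\mu|\xi|^2$, we get
$$|\xi|^2\leq\mu^{-1}\fa[\xi]+e^{\Phi_{T/2}(\mu)}J_{T/2}(\xi),\qquad\xi\in V.$$
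Free solutions are given by $S(t-s)\xi$. So (H) holds with $T_1=0$ and $\phi=\Phi_{T/2}$, and Proposition \ref{propC} applies.

(c)$\Rightarrow$(d) is immediate.

(d)$\Rightarrow$(a). Suppose that \eqref{test} fails for every $T$, and fix $\varepsilon\in(0,1]$. We construct one $\cC$ of norm at most $\varepsilon$ for which the inequality of Lemma \ref{lmdual} fails in every time. If \eqref{detobs} holds for no $h$, take $\cC=0$. Otherwise there are $T_0$ and $K_0$ with
\begin{equation}\label{T0}
|S(T_0)v|^2\leq K_0J_{T_0}(v),\qquad v\in H.
\end{equation}

Call $\cC$ \emph{regular} if $|\cC(t)v|\leq C|S(T_0)v|$ for some $C$ and all $t,v$. The operator in Proposition \ref{propN} can be chosen regular. Indeed, $S(T_0)$ is injective, so $S(T_0)^*$ has dense range. Replace the finitely many $\eta_i$ by close unit vectors in that range. The strict inequality \eqref{bad} persists by \eqref{stab}.

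We now choose $\varepsilon_n$, $\rho_n$ and $\cC_n$ inductively, in this order. Once $\varepsilon_n$ and $\rho_n$ are fixed, Proposition \ref{propN} on $[0,n+T_0]$ gives a regular $\cC_n$ of norm at most $\varepsilon_n$, which we extend by zero. After normalization, it also gives a solution $z_n$ of \eqref{lin} with noise $\cC_n$ such that
$$\E|z_n(n+T_0)|^2=1,\qquad\E\int_0^{n+T_0}|\cO z_n|^2dt\leq\rho_n.$$
We require $\varepsilon_n\leq2^{-n}\varepsilon$ and set $\cC=\sum_n\cC_n$. Let $\tilde z_n$ solve \eqref{lin} with noise $\cC$ and initial state $z_n(0)$. We show that the other summands of $\cC$ barely affect $z_n$.

By regularity, $|\sum_{k<n}\cC_k(t)v|^2\leq R_n|S(T_0)v|^2$, where $R_n$ depends only on the earlier steps. For $t\leq n$, inequality \eqref{T0} and Lemma \ref{lmcond} give
$$\E|S(T_0)z_n(t)|^2\leq K_0\,\E J_{T_0}(z_n(t))\leq K_0\rho_n.$$
By \eqref{grow} and \eqref{stab}, there is thus $N_n\geq1$, independent of all our choices, such that $\E|z_n(t)|^2\geq1/N_n$ for $t\leq n$ and
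\begin{equation}\label{err}
\begin{aligned}
&\sup_{t\leq n}\E|\tilde z_n(t)-z_n(t)|^2+\E\int_0^n|\cO(\tilde z_n-z_n)|^2dt\\
&\qquad\leq N_nR_n\rho_n+N_n|z_n(0)|^2\Big(\sum_{k>n}\varepsilon_k\Big)^2.
\end{aligned}
\end{equation}
Choose $\rho_n\leq1/(nN_n)$ so that the first term on the right is at most $1/(2nN_n)$. To get the same bound for the second term, we impose on the later steps that
$$\varepsilon_k\leq2^{-k}\big(\sqrt{2n}\,N_n|z_n(0)|\big)^{-1},\qquad k>n.$$
Each $\varepsilon_k$ is subject to finitely many conditions, all coming from earlier steps.

Fix $T>0$. For $n\geq T$, inequality \eqref{err} yields
$$\E|\tilde z_n(T)|^2\geq\frac{(1-n^{-1/2})^2}{N_n},\qquad\E\int_0^T|\cO\tilde z_n|^2dt\leq\frac4{nN_n}.$$
Letting $n\to\infty$, we see from Lemma \ref{lmdual} that \eqref{abs} is not null controllable in time $T$. So (d) fails.
\end{proof}

\subsection{Proof of the corollaries}
\begin{proof}[Proof of Corollary \ref{cor1}]
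(i) By \eqref{low} and \eqref{detobs},
$$\Phi_1(\mu)\leq\log2+C\mu h+\log K(h),\qquad0<h\leq1.$$
Let $h(\mu)$ be the length of the interval $\{h\in(0,1]:\log K(h)>\sqrt\mu\}$. For large $\mu$ we have $h(\mu)<1$. Letting $h\downarrow h(\mu)$ gives $\Phi_1(\mu)\leq\log2+C\mu h(\mu)+\sqrt\mu$. By Fubini's theorem,
$$\int_1^\infty\frac{h(\mu)}\mu\,d\mu=2\int_0^1\log\log K(h)\,dh<\infty.$$
So (a) holds.

For the second assertion, take $H=U=\ell^2$, $\cB=0$, $\cA e_n=ne_n$ and $\cO e_n=e^{-n/\log(n+2)}e_n$ for $n\geq1$. The best constant in \eqref{detobs} is
$$\sup_n\frac{2n\,e^{2n/\log(n+2)}}{e^{2nh}-1}\leq\frac1h\sup_ne^{2n/\log(n+2)-nh}\leq\frac1h\exp\big(2e^{2/h}\big).$$
On the other hand, $\Phi_1(n)\geq2n/\log(n+2)$, so \eqref{test} fails.

(ii) By Lemma \ref{lmdual}, statement (c) fails for $f=0$ and $T=h$. Hence (d) fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
For $r\geq1$, let $D(r)=\max_{1\leq n\leq r}\log(1/|\sin n\pi x_0|)$. We claim that
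$$2D(r)\leq\Phi_1(\pi^2r^2)\leq2D(2r)+Cr.$$
The lower bound follows by taking $\xi=\sqrt2\sin n\pi x$. For the upper bound, let $|\xi|=1$ and $\fa[\xi]\leq\pi^2r^2$. The Fourier coefficients of $\xi$ satisfy $\sum_{n>2r}\xi_n^2\leq1/4$, so $\xi_n^2\geq3/(8r)$ for some $n\leq2r$. The exponentials $e^{-n^2\pi^2t}$ have a biorthogonal family in $L^2(0,1)$ with norms at most $Ce^{Cn}$, see \cite{FR}. Hence $|\xi_n\sin n\pi x_0|\leq Ce^{Cn}J_1(\xi)^{1/2}$, which proves the claim.

Thus \eqref{test} is equivalent to $\int_1^\infty D(r)r^{-3}dr<\infty$. The best approximation property of convergents \cite{Khi} gives $D(r)=\log q_{k+1}+O(1)$ for $q_k\leq r<q_{k+1}$. So the integral is finite if and only if
$$\sum_k(q_k^{-2}-q_{k+1}^{-2})\log q_{k+1}<\infty.$$
The series $\sum_kq_{k+1}^{-2}\log q_{k+1}$ always converges, and Theorem \ref{thm3} completes the proof.
\end{proof}

\end{document}
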